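# Reversibility Characterizes the Irreducible Bounded-Confidence Models That Always Converge with Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etesami's block coordinate descent (BCD) framework gives Lyapunov functions for Hegselmann–Krause (HK) dynamics with symmetric confidence bounds or with stubborn agents. We prove a converse. Consider finitely many agent types, each influencing every other at least indirectly. Type $a$ weighs type $b$ by a function $\phi_{ab}$ of the opinion distance, which is nonincreasing, compactly supported, and made of finitely many pieces that extend analytically to $\mathbb R$. We show that all trajectories of all populations converge, with stubborn agents allowed, if and only if $\pi_a\phi_{ab}=\pi_b\phi_{ba}$ for some positive numbers $\pi_a$. When this condition holds, the BCD framework applies. When it fails, however slightly, some scalar population on the complete graph has a trajectory that never slows down. For piecewise constant weights we remove the irreducibility assumption, and obtain either geometric convergence or an open set of nonconvergent initial profiles. For irreducible piecewise constant weights without stubborn agents, we show that convergence on all social graphs is equivalent to symmetry of the confidence bounds.

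## I. Introduction

In many multi-agent systems the states of the agents determine the communication network, which in turn drives the states. Etesami [1] proposed to treat the network and the state as two blocks of variables in a single minimization problem. This produced Lyapunov functions for several heterogeneous versions of the HK model [2], including the asymmetric model with stubborn agents. It left open how much more asymmetry can be handled by a better choice of objective function.

We answer this question for a broad class of bounded-confidence models. Within this class, a reversibility condition makes the BCD framework applicable, and every model that violates the condition has nonconvergent trajectories. No other technique can therefore prove unconditional convergence for a larger family of these models.

### A. Motivation

Heterogeneity can enter a bounded-confidence model in several ways.

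- Agents may have different confidence bounds, so that a link can be active in only one direction.
- Agents may share a confidence bound but trust some communities more than others. The network is then undirected, but its weights are not symmetric.
- Agents may discount distant opinions at different rates.
- Some agents, such as media outlets or fixed beacons in a robotic network, may never update.

A designer typically knows the interaction rules, but not the number of agents of each type or the locations of the stubborn ones. It is thus natural to ask which *rules* guarantee convergence for *every* population.

### B. Literature Review and Organization

Two methods account for most convergence results. The first uses reciprocity of the links [3], [4]. It allows unequal weights but excludes stubborn agents. The second uses an energy function [5], [6], [1]. It allows stubborn agents, as Chazelle and Wang [6] showed, but relies on symmetric weights among the remaining agents.

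The convergence conjecture for node-heterogeneous HK dynamics [7] was recently disproved. Etesami and Touri [8] found a periodic orbit with six agents. Hegarty, Ognissanti and Wedin [9] found one for the bounded influence model, and further cycles appear in [10]. Luo [11] constructed oscillations for certain adaptive confidence bounds, and noted that general conditions for oscillation remain open. These works choose the interaction rules to suit the example. Here the rules are given, and may be arbitrarily close to symmetric. In exchange, our populations are large and use stubborn agents or an incomplete social graph, so our results do not contain the small examples of [8], [9].

Nonreciprocity is a known source of oscillation in physics [12]. For multi-species aggregation equations, reversibility is the known condition for a gradient structure (see, e.g., [13]). The absence of a gradient structure does not by itself imply nonconvergence: linear averaging with positive self-weights converges on every fixed directed graph. Our main contribution is to prove this implication for irreducible bounded-confidence models with stubborn agents. The sufficiency direction adapts known arguments.

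Section II states the model and the main theorem. Sections III and IV treat reversible and nonreversible models, respectively. Section V specializes to piecewise constant weights, and Section VI concludes. An algebraic lemma is proved in Appendix I.

### Notations

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. For a matrix $J$ and index sets $Z,Z'$, we write $J(Z,Z')$ for the corresponding submatrix. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Heterogeneous Bounded-Confidence Networks

**Definition 1.** A *kernel* is a nonincreasing function $\phi:[0,\infty)\to[0,\infty)$ with *breakpoints* $0<u_1<\dots<u_k$ such that:

- $\phi=0$ on $(u_k,\infty)$;
- on each of $[0,u_1],(u_1,u_2],\dots,(u_{k-1},u_k]$, the function $\phi$ agrees with a function that is real-analytic on $\mathbb R$.

It is a *step kernel* if these pieces are constant. A *model* is a family of kernels $(\phi_{ab})$, indexed by pairs from a finite set of *types*, with $\phi_{aa}\not\equiv0$ for all $a$.

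Indicator functions, piecewise polynomials and truncated Gaussians are all covered. The *confidence bound* of a pair of types is $\epsilon_{ab}=\sup\{u:\phi_{ab}(u)>0\}$, with $\epsilon_{ab}=0$ if $\phi_{ab}\equiv0$.

A *population* consists of agents $i\in[n]$ with types $a_i$, an opinion dimension $d$, an undirected social graph with all self-loops, and a set of *stubborn* agents. Stubborn agents keep their initial opinions. Every other agent is *mobile* and updates its opinion $x_i(t)\in\mathbb R^d$ by
$$
x_i(t+1)=\frac{\sum_{j\sim i}\lambda_{ij}(t)x_j(t)}{\sum_{j\sim i}\lambda_{ij}(t)},\qquad 
\lambda_{ij}(t)=\phi_{a_ia_j}\big(\|x_i(t)-x_j(t)\|\big),\tag{1}
$$
where $j\sim i$ denotes adjacency in the social graph. Opinions stay in the convex hull of the initial opinions. The homogeneous, restricted edge-heterogeneous, 0-1 and node-heterogeneous HK models of [1] are special cases.

**Definition 2.** The *classes* of a model are the strongly connected components of the digraph in which $a\to b$ when $\phi_{ab}\not\equiv0$. The model is *irreducible* if it has one class. It is *reversible on a class* if there are $\pi_a>0$ with
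$$
\pi_a\phi_{ab}=\pi_b\phi_{ba}\quad\text{for all $a,b$ in that class.}\tag{2}
$$

**Theorem 1.** *For an irreducible model, the following are equivalent.*

1. *The model is reversible.*
2. *Every population admits a function $V\ge0$ and a constant $c>0$ such that $V(\mathbf x(t))-V(\mathbf x(t+1))\ge c\|\mathbf x(t+1)-\mathbf x(t)\|^2$ along all trajectories.*
3. *Every trajectory of every population converges.*
4. *Every trajectory of every population with $d=1$ and complete social graph satisfies $\inf_t\|\mathbf x(t+1)-\mathbf x(t)\|=0$.*

Each of statements 2 and 3 clearly implies statement 4. Section III derives both from statement 1. Section IV shows that statement 4 fails for every nonreversible irreducible model.

## III. Reversible Models

Fix a population and a class on which (2) holds. Multiplying all kernels $\phi_{a\,\cdot}$ by $\pi_a$ does not change (1), so we may assume that $\phi_{ab}=\phi_{ba}$ on the class.

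Let $\mathcal I$ be the set of mobile agents with types in this class. For a social edge $e=\{i,j\}$ with $i\in\mathcal I$ and $j\ne i$, put $\phi_e=\phi_{a_ia_j}$. This is unambiguous when both endpoints lie in $\mathcal I$. Discard the edges with $\phi_e\equiv0$. In this section, $\mathbf x$ collects the opinions in $\mathcal I$, and $\mathbf y$ collects those of the other endpoints of the remaining edges.

For $s,\lambda\ge0$, define
$$
\Psi_e(s)=\int_0^s\phi_e(\sqrt\sigma)\,d\sigma,\qquad \Psi_e^*(\lambda)=\sup_{s\ge0}\{\Psi_e(s)-\lambda s\},
$$
and consider the BCD objective
$$
f(\mathbf x,\mathbf y,\boldsymbol\lambda)=\sum_{e=\{i,j\}}\Big(\lambda_e\|x_i-x_j\|^2+\Psi_e^*(\lambda_e)\Big),\qquad \lambda_e\in[0,\phi_e(0)].
$$
For indicator kernels this is the objective of [1], up to constants. Each $\Psi_e$ is bounded and concave, with supergradient $\phi_e(\sqrt s)$ at $s$. Hence the weights in (1) minimize $f$ over $\boldsymbol\lambda$, and
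$$
V(\mathbf x,\mathbf y):=\min_{\boldsymbol\lambda}f(\mathbf x,\mathbf y,\boldsymbol\lambda)=\sum_e\Psi_e(\|x_i-x_j\|^2)\ge0 .
$$

**Lemma 1.** *Let $\mathbf v(t)=\mathbf x(t+1)-\mathbf x(t)$. Then*
$$
V(\mathbf x(t),\mathbf y(t))-V(\mathbf x(t+1),\mathbf y(t))\ge c\|\mathbf v(t)\|^2,\qquad
\|\nabla_{\mathbf x}f(\mathbf x(t),\mathbf y(t),\boldsymbol\lambda(t))\|\le C\|\mathbf v(t)\|.
$$

*Proof.* Put $D_i=\sum_{j\sim i}\lambda_{ij}(t)$. By (1), $\nabla_{x_i}f=-2D_iv_i$, which gives the second bound. Set $v_j=0$ for $j\notin\mathcal I$. With $\mathbf y(t)$ and $\boldsymbol\lambda(t)$ fixed, the state update decreases $f$ by
$$
2\sum_{i\in\mathcal I} D_i\|v_i\|^2-\sum_e\lambda_e\|v_i-v_j\|^2
=2\sum_{i\in\mathcal I}\phi_{a_ia_i}(0)\|v_i\|^2+\sum_e\lambda_e\|v_i+v_j\|^2 .
$$
Minimizing over $\boldsymbol\lambda$ afterwards can only decrease $f$ further. ∎

**Proposition 1.** *An irreducible reversible model satisfies statements 2 and 3 of Theorem 1, and all its trajectories have finite length.*

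*Proof.* Here $\mathbf y$ consists of stubborn opinions and is constant, so Lemma 1 gives statement 2. For convergence we use the Łojasiewicz argument of [14], which was applied to blurring mean shift in [15].

We need the following fact [16, Theorem 3.1]. Let $U$ be continuous and subanalytic. Near any point $\bar{\mathbf x}$ there are $\theta\in[0,1)$ and $C$ such that
$$|U(\mathbf x)-U(\bar{\mathbf x})|^\theta\le C\|\mathbf g\|$$
whenever $U(\mathbf x)\ne U(\bar{\mathbf x})$ and $\mathbf g$ is a Fréchet subgradient of $U$ at $\mathbf x$. (At a noncritical point this is immediate.)

The function $U=-V(\cdot,\mathbf y)$ is continuous and subanalytic. It dominates $-f(\cdot,\mathbf y,\boldsymbol\lambda(t))$, with equality at $\mathbf x(t)$, so $-\nabla_{\mathbf x}f$ is a Fréchet subgradient there.

Let $V(\mathbf x(t),\mathbf y)$ decrease to $V_\infty$, and put $e_t=V(\mathbf x(t),\mathbf y)-V_\infty$. If some $e_t=0$, the trajectory stops. Otherwise, cover its compact limit set, on which $V=V_\infty$, by finitely many of the above neighborhoods. Lemma 1 then gives $e_t^\theta\le C\|\mathbf v(t)\|$ for a single $\theta<1$ and all large $t$. By concavity,
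$$
e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)e_t^{-\theta}(e_t-e_{t+1})\ge c\|\mathbf v(t)\|.
$$
Summing over $t$ completes the proof. ∎

## IV. Nonreversible Models

Throughout this section the model is irreducible and not reversible, opinions are scalar, and the social graph is complete.

The construction uses two *active* groups of agents, placed at a distance where their attraction weakens as they separate. A displacement of either group then pushes the other in the opposite direction. Further *passive* groups relay an influence of the reverse sign. We show that nonreversibility always allows this relay to be stronger in one direction than in the other. It can then be tuned so that one active group pursues while the other evades.

Define the *force*
$$F_{ab}(u)=u\,\phi_{ab}(|u|),\qquad u\in\mathbb R.$$
It is odd and has bounded variation. Let $R_a=\max_b\epsilon_{ab}$. A *site* is a pair $s=(a_s,p_s)$ consisting of a type and a position, and its *reach* is $\bar p_s=p_s+R_{a_s}$. We abbreviate $F_{ss'}=F_{a_sa_{s'}}$ and put $W_s=\sum_b\int_{\mathbb R}\phi_{a_sb}(|u|)\,du>0$.

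### A. Stubborn Agents as External Forces

**Lemma 2.** *Let $K$ be a finite set of sites whose reaches differ pairwise by more than $4r>0$, and let $I_s=[p_s-r,p_s+r]$. Let $m_s>0$, continuous functions $g_s:I_s\to\mathbb R$, and $\delta>0$ be given.*

*There are $h\in(0,\delta)$ and a population, made of suitably placed stubborn agents and one group of mobile agents of type $a_s$ for each $s\in K$, with the following property. If every group $s$ has a common opinion $u_s\in I_s$, then one step later it has the common opinion*
$$
u_s^+=u_s+\frac h{W_s}\Big(g_s(u_s)+\sum_{s'\ne s}m_{s'}F_{ss'}(u_{s'}-u_s)+e_s\Big),\qquad |e_s|\le\delta.\tag{3}
$$
*For some $\delta'>0$, this remains true if each stubborn opinion is displaced by at most $\delta'$.*

*Proof.* Fix $s$ and choose $b$ with $\epsilon_{a_sb}=R_{a_s}$. Consider the functions
$$u\mapsto\int F_{a_sb}(\sigma-u)\nu(\sigma)\,d\sigma,$$
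where $\nu$ is continuous, of either sign, and supported in $(\bar p_s-2r,\bar p_s+2r)$. We claim that they are dense in $C(I_s)$.

Otherwise, a nonzero signed measure $\vartheta$ on $I_s$ annihilates them. Then $F_{a_sb}*\vartheta$ vanishes almost everywhere on $(\bar p_s-2r,\bar p_s+2r)$, and it also vanishes to the right of $\bar p_s+r$. Titchmarsh's theorem states that the right endpoints of the supports of nonzero compactly supported distributions add under convolution [17, Theorem 4.3.3]. So the support of $F_{a_sb}*\vartheta$ ends at or beyond $\bar p_s-r$, a contradiction.

Such a density $\nu$ exerts no force on group $s'$ in $I_{s'}$ when $\bar p_{s'}<\bar p_s$. We can therefore treat the sites in increasing order of reach, each time correcting for the densities already chosen. This gives continuous compactly supported functions $\nu_b$ with
$$
\Big|\sum_b\int F_{a_sb}(\sigma-u)\nu_b(\sigma)\,d\sigma-g_s(u)\Big|\le\frac\delta2\qquad(s\in K,\ u\in I_s).
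$$

Take a bounded interval containing the supports of all $\nu_b$ and all sets $I_s+[-R_{a_s},R_{a_s}]$. On it, consider the densities $L+\nu_b$, which are positive for large $L$. Place a stubborn agent of type $b$ at each point of the interval where the distribution function of $N(L+\nu_b)$ is an integer. Give group $s$ exactly $\lceil Nm_s\rceil$ members.

By (1), the increment of an opinion is the total force divided by the total weight. The kernels and forces have bounded variation. Hence, for fixed $L$, sums over stubborn agents divided by $N$ equal the corresponding integrals up to $O(1/N+\delta')$, uniformly in $u_s$. The constant density $L$ contributes no force, since the forces are odd.

Up to this error, the total force divided by $N$ is thus the bracket in (3) with $|e_s|\le\delta/2$. The total weight divided by $N$ is $LW_s+O(1)$, where the $O(1)$ term does not depend on $L$. Take $h=1/L$ with $L$ large, and then take $N$ large and $\delta'$ small. ∎

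### B. A Nonreciprocal Relay

If $P$ is analytic on $\mathbb R$ and $(uP(u))'$ vanishes on an interval, then $P\equiv0$. Hence $F'_{ab}$ has finitely many zeros in $(-\epsilon_{ab},\epsilon_{ab})$. Let $E=-E$ be a finite set containing these zeros, all breakpoints, all $\epsilon_{ab}$, and all differences $R_a-R_b$. In particular, $0\in E$.

Fix a type $a$. Let $\ell_*$ be the largest number such that $F_{aa}$ is continuous and nondecreasing on $[0,\ell_*]$. Then $0<\ell_*\le\epsilon_{aa}$, $F_{aa}(\ell_*)>0$, and $F_{aa}'>0$ on $(0,\ell_*)\setminus E$. There are two cases.

- *Jump case.* $F_{aa}$ jumps down at $\ell_*$. We put $\ell=\ell_*$ and $\kappa=0$.
- *Smooth case.* $F_{aa}$ is continuous at $\ell_*$, so by maximality $F'_{aa}<0$ just to its right. We choose $\ell\in(\ell_*,2\ell_*)\setminus E$ with $F'_{aa}(\ell)<0$ and put $\kappa=-1/F'_{aa}(\ell)$.

The active sites are $1=(a,0)$ and $2=(a,\ell)$. Choose a third site $q=(a,p_q)$ with $p_q,\ \ell-p_q\in(0,\ell_*)\setminus E$.

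Extend $\{1,2,q\}$ to a countable set $\mathcal S$ of sites in which the positions of each type are dense in $\mathbb R$. Do this so that $p_s-p_{s'}\notin E$ for all distinct $s,s'$ with $\{s,s'\}\ne\{1,2\}$. All reaches in $\mathcal S$ are then distinct. Put $\mathcal S^\circ=\mathcal S\setminus\{1,2\}$.

Set $J(s,s)=J(1,2)=J(2,1)=0$. For all other pairs, set $J(s,s')=F'_{ss'}(p_{s'}-p_s)$. For these other pairs,
$$
J(s,s')\ne0\iff|p_s-p_{s'}|<\epsilon_{a_sa_{s'}}.\tag{4}
$$

Introduce a variable $\chi_w$ for each $w\in\mathcal S^\circ$, and define the formal power series
$$
G(s,s')=J(s,s')+\sum_{k\ge1}\ \sum_{w_1,\dots,w_k\in\mathcal S^\circ}J(s,w_1)\chi_{w_1}J(w_1,w_2)\cdots\chi_{w_k}J(w_k,s').
$$
This is the linearized influence of $s'$ on $s$ through passive groups with susceptibilities $\chi_w$. Writing $\partial_w=\partial/\partial\chi_w$, we have
$$
\partial_wG(s,s')=G(s,w)G(w,s').\tag{5}
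$$
Put $A=G(1,2)$ and $B=G(2,1)$. Lemma 5 in Appendix I shows that the series
$$
T=(1-\kappa B)\,\partial_qA-(1-\kappa A)\,\partial_qB\tag{6}
$$
is nonzero even after setting $\chi_q=0$. This is the only place where nonreversibility is used.

**Lemma 3.** *There are a finite set $Z\subset\mathcal S^\circ$ and real numbers $A_0,B_0,A_1,B_1$ with*
$$
A_1,B_1>0,\qquad\kappa A_0<1,\qquad\kappa B_0<1,\qquad A_1(1-\kappa B_0)\ne B_1(1-\kappa A_0),
$$
*such that for every $\tau>0$ there is a matrix $M=\operatorname{diag}(\boldsymbol\theta)-J(Z,Z)$ with these properties:*

*(a) $M$ is invertible and $\|M^{-1}\|\le C(1+\tau)$, with $C$ independent of $\tau$.*

*(b) The numbers $\Gamma_{ss'}=J(s,Z)M^{-1}J(Z,s')$ satisfy $\Gamma_{12}=A_0+\tau A_1$ and $\Gamma_{21}=B_0+\tau B_1$.*

*(c) For some positive vector $\boldsymbol\rho$, all eigenvalues of $\operatorname{diag}(\boldsymbol\rho)M$ have positive real part.*

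*Proof.* Choose a finite set $Z_0\not\ni q$ such that $T$ remains nonzero when all variables outside $Z_0$ are set to zero. For small positive $\chi_w$, $w\in Z_0$, the series converge to
$$
G(s,s')=J(s,s')+J(s,Z_0)M_0^{-1}J(Z_0,s'),\qquad M_0=\operatorname{diag}(1/\chi_w)-J(Z_0,Z_0).
$$
Define
$$A_0=G(1,2),\quad B_0=G(2,1),\quad A_1=G(1,q)G(q,2),\quad B_1=G(2,q)G(q,1).$$
As $\chi\to0$, both $A_0$ and $B_0$ tend to $0$, while $A_1$ and $B_1$ tend to $F'_{aa}(p_q)F'_{aa}(\ell-p_q)>0$. We can therefore fix a small positive $\chi$ with $T\ne0$ at which all the stated inequalities hold. We also take it small enough that all eigenvalues of $M_0$ have positive real part.

Let $Z=Z_0\cup\{q\}$, with $\theta_w=1/\chi_w$ on $Z_0$ and $\theta_q=G(q,q)+1/\tau$. The Schur complement of $M_0$ in $M$ is $1/\tau$, so
$$
M^{-1}=\begin{pmatrix}M_0^{-1}&0\\0&0\end{pmatrix}+\tau\begin{pmatrix}M_0^{-1}J(Z_0,q)\\1\end{pmatrix}\begin{pmatrix}J(q,Z_0)M_0^{-1}&1\end{pmatrix}.
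$$
This gives (a) and (b).

For (c) we use the scaling argument of Fisher and Fuller [18]. Take $\rho_w=1$ on $Z_0$ and let $\rho_q\downarrow0$. All but one of the eigenvalues tend to those of $M_0$. The remaining one tends to zero and is simple, hence real. It is positive because the determinant equals $\rho_q\det M_0/\tau>0$. ∎

### C. A Planar Oscillator

In the smooth case let $\psi(u)=u$. In the jump case let $\psi(u)=1$ for $u>0$ and $\psi(u)=-1$ for $u\le0$.

**Lemma 4.** *Let $(\alpha-1)(\beta-1)<0$, with $\alpha,\beta>0$ in the jump case. There are continuous functions $\gamma_1,\gamma_2:\mathbb R\to\mathbb R$, a compact set $\Omega\subset\mathbb R^2$ with nonempty interior, and $\delta_0>0$ such that the field*
$$
\mathbf X(\xi,\eta)=\big(\gamma_1(\xi)+\alpha\eta-\psi(\eta-\xi),\ \ \gamma_2(\eta)+\beta\xi+\psi(\eta-\xi)\big)
$$
*satisfies $\|\mathbf X\|\ge2\delta_0$ on $\Omega$, and*
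$$(\xi,\eta)+h'\big(\mathbf X(\xi,\eta)+\mathbf e\big)\in\Omega\quad\text{whenever }(\xi,\eta)\in\Omega,\ 0<h'\le\delta_0,\ \|\mathbf e\|\le\delta_0 .$$

*Proof.* The substitution $(\xi,\eta)\mapsto(-\eta,-\xi)$ preserves the form of the field and exchanges $\alpha$ with $\beta$. So assume $\alpha<1<\beta$. It suffices to find an elliptical annulus or a rectangle on which $\mathbf X$ is bounded away from zero and points uniformly inward near the boundary.

*Smooth case.* Take $\gamma_1(u)=\gamma_2(u)=-u+\zeta(u-u^3)$ with $\zeta>0$. The derivative of $H=(\beta-1)\xi^2+(1-\alpha)\eta^2$ along $\mathbf X$ is
$$2\zeta\big[(\beta-1)(\xi^2-\xi^4)+(1-\alpha)(\eta^2-\eta^4)\big].$$
It is positive on a small level curve of $H$ and negative on a large one, and these curves can be chosen independently of $\zeta$. Let $\Omega$ be the annulus between them. As $\zeta\to0$, the field tends uniformly on $\Omega$ to $(-(1-\alpha)\eta,(\beta-1)\xi)$. It therefore has no zero in $\Omega$ when $\zeta$ is small.

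*Jump case.* Choose $1/\beta<l_1<l_2<l_3<1/\alpha$, and let $\Omega=[-l_2,l_2]\times[-l_3,l_3]$. For $k=1,2$, let $\gamma_k$ be odd, continuous, nonincreasing, and zero on $[-l_k,l_k]$. Make $\gamma_1(l_2)$ and $\gamma_2(l_3)$ so negative that $\mathbf X$ points strictly inward on all four sides, for either value of $\psi$.

Consider the compact set $\Omega\cap\{\eta\ge\xi\}$, with $\psi$ replaced by $1$. At a zero of the field we would have $\gamma_1(\xi)=1-\alpha\eta>0$, so $\xi<-l_1$. Then $\gamma_2(\eta)=-\beta\xi-1>0$, so $\eta<-l_2\le\xi$, a contradiction. The other half of $\Omega$ is symmetric. By compactness, $\mathbf X$ is bounded away from zero. ∎

### D. Construction of the Population

**Proposition 2.** *Every irreducible nonreversible model has a scalar population on the complete graph, containing stubborn agents, and a trajectory with $\inf_t\|\mathbf x(t+1)-\mathbf x(t)\|>0$.*

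*Proof.* Let $K=Z\cup\{1,2\}$, with $Z$ from Lemma 3. Choose $r$ so small that Lemma 2 applies, and that $F_{ss'}$ is analytic on $I_{s'}-I_s$ for all distinct $s,s'\in K$ with $\{s,s'\}\ne\{1,2\}$. For a small scale $\Delta>0$, write the active opinions as
$$u_1=\Delta\xi,\qquad u_2=\ell+\Delta\eta.$$

*Step 1: tuning the relay.* In the smooth case, choose $\tau$ strictly between the distinct positive numbers $\frac{1-\kappa A_0}{\kappa A_1}$ and $\frac{1-\kappa B_0}{\kappa B_1}$. Put
$$\omega=\Delta/\kappa,\qquad\alpha=\kappa(A_0+\tau A_1),\qquad\beta=\kappa(B_0+\tau B_1).$$
In the jump case, let $2\omega$ be the size of the jump of $F_{aa}$ at $\ell$, and choose $\tau_0$ strictly between $1/A_1$ and $1/B_1$. Put
$$\tau=\tau_0\omega/\Delta,\qquad\alpha=\tau_0A_1,\qquad\beta=\tau_0B_1.$$

In both cases $\alpha,\beta$ do not depend on $\Delta$ and satisfy the hypothesis of Lemma 4, which supplies $\gamma_1,\gamma_2,\Omega,\delta_0$. Let $M$ be given by Lemma 3, and let $\bar F$ be the mean of the one-sided limits of $F_{aa}$ at $\ell$. As $\Delta\to0$, uniformly on $\Omega$,
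$$
\begin{gathered}
\|M^{-1}\|=O(\omega/\Delta),\qquad \Delta\Gamma_{12}=\omega(\alpha+O(\Delta)),\qquad\Delta\Gamma_{21}=\omega(\beta+O(\Delta)),\\
F_{aa}(u_2-u_1)=\bar F-\omega\big(\psi(\eta-\xi)+O(\Delta)\big).
\end{gathered}\tag{7}
$$

Define $\mathbf z^*(u_1,u_2)=M^{-1}\mathbf b$, where
$$b_w=\sum_{s=1,2}\big[F_{ws}(u_s-p_w)-F_{ws}(p_s-p_w)\big],\qquad w\in Z.$$
Define also
$$
\hat g_1(u_1)=\omega\gamma_1(\xi)-\bar F-\Delta\Gamma_{11}\xi,\qquad
\hat g_2(u_2)=\omega\gamma_2(\eta)+\bar F-\Delta\Gamma_{22}\eta .
$$
For $\{s,s'\}=\{1,2\}$ and $\mathbf z\in\mathbb R^Z$, let
$$
\Phi_s(u_1,u_2,\mathbf z)=\hat g_s(u_s)+F_{aa}(u_{s'}-u_s)+\sum_{w\in Z}F'_{sw}(p_w-u_s)z_w .
$$

We have $\mathbf b=\Delta(J(Z,1)\xi+J(Z,2)\eta)+O(\Delta^2)$ and $F'_{sw}(p_w-u_s)=J(s,w)+O(\Delta)$. At $\mathbf z=\mathbf z^*$, the sum in $\Phi_s$ therefore equals $\Delta(\Gamma_{s1}\xi+\Gamma_{s2}\eta)+O(\omega\Delta)$. By (7),
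$$
(\Phi_1,\Phi_2)(u_1,u_2,\mathbf z^*)=\omega\big(\mathbf X(\xi,\eta)+O(\Delta)\big).\tag{8}
$$
Fix $\Delta$ so small that the $O(\Delta)$ term in (8) has norm at most $\delta_0/3$, and that $u_1\in I_1$ and $u_2\in I_2$ on $\Omega$. This fixes $M$, $\boldsymbol\theta$ and $\boldsymbol\rho$.

*Step 2: the trapping set.* By Lemma 3(c) and the Lyapunov equation, there is a norm $\|\cdot\|_*$ on $\mathbb R^Z$ such that
$$
\|(I-h'\operatorname{diag}(\boldsymbol\rho)M)\mathbf z\|_*\le(1-ch')\|\mathbf z\|_*\quad\text{for all small }h'>0.\tag{9}
$$
Fix $\delta_1>0$ so that replacing $\mathbf z^*$ by any $\mathbf z$ with $\|\mathbf z-\mathbf z^*\|_*\le\delta_1$ changes $(\Phi_1,\Phi_2)/\omega$ by at most $\delta_0/3$. Put
$$\mathcal D=\{(\xi,\eta,\mathbf z):(\xi,\eta)\in\Omega,\ \|\mathbf z-\mathbf z^*(u_1,u_2)\|_*\le\delta_1\}.$$

*Step 3: masses and external forces.* Let $\mu$ be large. From now on, implied constants do not depend on $\mu$. Set $m_1=m_2=1$. For $w\in Z$, set $m_w=\mu\rho_wW_w$ and use the coordinate $z_w=m_w(u_w-p_w)$. On $\mathcal D$ we have $u_w-p_w=O(1/\mu)$, so $u_w\in I_w$.

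Apply Lemma 2 with $\delta=\mu^{-2}$ and
$$
\begin{aligned}
g_s(u)&=\hat g_s(u)-\sum_{w\in Z}m_wF_{sw}(p_w-u), && s=1,2,\\
g_w(u)&=-\theta_wm_w(u-p_w)-\sum_{s\in K\setminus\{w\}}m_sF_{ws}(p_s-u), && w\in Z.
\end{aligned}
$$
For $w\in Z$ and $s\in K\setminus\{w\}$, the mean value theorem gives, on $\mathcal D$,
$$
m_w\big[F_{sw}(u_w-u_s)-F_{sw}(p_w-u_s)\big]=F'_{sw}(p_w-u_s)z_w+O(1/\mu).
$$
If $s\in Z$, the right side is $J(s,w)z_w+O(1/\mu)$. Consequently, the bracket in (3) equals
$$
\Phi_s(u_1,u_2,\mathbf z)+O(1/\mu)\ \ \text{for }s=1,2,\qquad (\mathbf b-M\mathbf z)_w+O(1/\mu)\ \ \text{for }w\in Z.
$$

*Step 4: invariance.* For large $\mu$, one step from any point of $\mathcal D$ therefore has the form
$$
\begin{aligned}
(\xi,\eta)^+&=(\xi,\eta)+\frac{h\omega}{\Delta W_1}\big(\mathbf X(\xi,\eta)+\mathbf e\big),\qquad\|\mathbf e\|\le\delta_0,\\
\mathbf z^+&=\mathbf z-h\mu\operatorname{diag}(\boldsymbol\rho)M(\mathbf z-\mathbf z^*)+O(h).
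\end{aligned}\tag{10}
$$
Here we used $W_1=W_2$. Since $h<\mu^{-2}$, Lemma 4 shows that $(\xi,\eta)^+\in\Omega$.

The map $\mathbf z^*$ is Lipschitz, so its value changes by $O(h)$ in this step. Since $h\mu<1/\mu$, (9) bounds the new value of $\|\mathbf z-\mathbf z^*\|_*$ by
$$(1-ch\mu)\delta_1+Ch.$$
This is at most $\delta_1$ once $\mu\ge C/(c\delta_1)$. Hence $\mathcal D$ is forward invariant.

By Lemma 4 and (10), the pair $(u_1,u_2)$ moves by at least $h\omega\delta_0/W_1$ at every step. ∎

This completes the proof of Theorem 1.

**Remark 1.** The proof uses the population only through (3). The conclusion therefore persists if the stubborn opinions vary arbitrarily in time within distance $\delta'$ of their prescribed values.

## V. Applications to Threshold Models

For step kernels, the classification extends to reducible models and both alternatives become stronger.

**Theorem 2.** *Consider a model with step kernels. If it is reversible on every class, then every trajectory of every population converges geometrically fast, with constants that may depend on the trajectory. Otherwise, some scalar population on the complete graph, containing stubborn agents, fails to converge for a nonempty open set of initial profiles.*

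*Proof.* Suppose first that the model is reversible on every class. We use induction on the classes, treating each one after all classes that influence it. In the notation of Section III, we may then assume that $\|\mathbf y(t)-\mathbf y_\infty\|\le C\gamma^t$ for some $\gamma\in(0,1)$.

Put $V_t=V(\mathbf x(t),\mathbf y(t))$. Since $V$ is Lipschitz, Lemma 1 gives
$$V_{t+1}\le V_t-c\|\mathbf v(t)\|^2+C\gamma^t.\tag{11}$$
Hence $V_t$ has a limit $V_\infty$, and $\mathbf v(t)\to0$.

The weight vector $\boldsymbol\lambda(t)$ takes finitely many values. For each of them, $f(\cdot,\mathbf y_\infty,\boldsymbol\lambda)$ is a convex quadratic with a finite minimum $f_{\boldsymbol\lambda}$, so $0\le f-f_{\boldsymbol\lambda}\le C\|\nabla_{\mathbf x}f\|^2$. By Lemma 1,
$$-C\gamma^t\le V_t-f_{\boldsymbol\lambda(t)}\le C\big(\|\mathbf v(t)\|^2+\gamma^t\big).\tag{12}$$
As there are finitely many values $f_{\boldsymbol\lambda}$, we have $f_{\boldsymbol\lambda(t)}=V_\infty$ for large $t$.

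For $e_t=V_t-V_\infty$ and large $t$, (11) and (12) now give
$$e_t\ge-C\gamma^t,\qquad e_{t+1}\le(1-c)e_t+C\gamma^t,$$
with $c\in(0,1)$. Thus $|e_t|$ decays geometrically. By (11), so does $\|\mathbf v(t)\|$.

Now suppose that some class is not reversible, and apply Proposition 2 to that class. By (10), one step changes $(\xi,\eta,\mathbf z)$ by $O(1/\mu)$. For large $\mu$, some nonempty open subset of $\mathcal D$ is therefore mapped into the interior of $\mathcal D$. Choose a point of this subset at which no distance from a group to another group, or to a stubborn agent, is a breakpoint.

A small perturbation of all individual opinions leaves the weights of the mobile agents unchanged. As in [9, Remark 2.3], each group then merges in one step. The merged state depends continuously on the perturbation, so it lies in $\mathcal D$. Remark 1 completes the proof. ∎

Without stubborn agents, the dividing line moves from the weights to the links.

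**Theorem 3.** *Consider an irreducible model with step kernels. All trajectories of all populations without stubborn agents, on all social graphs, converge if and only if $\epsilon_{ab}=\epsilon_{ba}$ for all $a,b$.*

*Proof.* If the bounds are symmetric, the stochastic update matrices have positive diagonals and symmetric zero patterns, and their positive entries are uniformly bounded below. Backward products of such matrices converge by Lorenz's theorem [3].

Conversely, suppose that $\epsilon_{ab}>\epsilon_{ba}$. The model is then not reversible, so we may take the population of Proposition 2. Choose $u\in(\epsilon_{ba},\epsilon_{ab})$ that is not a breakpoint.

For each stubborn agent, with type $a^0$ and opinion $\sigma$, choose a path of types $a^0\to\dots\to a^k=a$. Make this agent mobile, and attach a private tree to it in the social graph:

- Every vertex at depth $j<k$ has $L$ children of type $a^{j+1}$, initially at $\sigma$.
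- Every vertex at depth $k$ has $2L$ leaves of type $b$ as children, half at $\sigma-u$ and half at $\sigma+u$.

We claim that for large $L$ the leaves never move, and each vertex at depth $j\le k$ stays within $(k+1-j)C/L$ of $\sigma$. Suppose this holds at time $t$. Each leaf gives zero weight to its parent, so it stays put.

Every other tree vertex gives its children equal weights, with total at least $cL$. Its remaining weights have total $O(1)$, and all opinions lie in an interval that does not depend on $L$. It therefore moves to within $C/L$ of the mean of its children. At depth $k$ this mean is $\sigma$, and at depth $j<k$ it lies within $(k-j)C/L$ of $\sigma$. The claim follows by induction on $t$.

For large $L$, every root stays within $\delta'$ of its prescribed opinion. By Remark 1, the trajectory does not converge. ∎

**Example 1.** Let every nonzero kernel be the indicator of $[0,\epsilon_{ab}]$. By Theorem 2, all populations converge exactly when $\epsilon_{ab}=\epsilon_{ba}$ whenever $a$ and $b$ lie in the same class. The symmetry assumption in the edge-heterogeneous model of [1] can thus be relaxed only by adding one-way influence between classes.

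**Example 2.** Take three types and $\phi_{ab}=w_{ab}\mathbf 1_{[0,1]}$, where $w_{12}=1+\delta$ and all other $w_{ab}$ equal $1$. For $\delta=0$ this is the 0-1 HK model, which always converges [6]. For $\delta>0$, the neighborhoods are still those of the homogeneous HK model, and every population without stubborn agents converges.

However, $w_{12}w_{23}w_{31}\ne w_{21}w_{32}w_{13}$, so (2) fails. For every $\delta>0$, some population with stubborn agents has an open set of nonconvergent initial profiles. In particular, the general weights suggested in [1, Remark 2] must be reversible once stubborn agents are allowed.

## VI. Conclusions and Further Discussions

For the irreducible models of Definition 1, reversibility is equivalent both to the existence of a Lyapunov function with quadratic drift for every population and to convergence of every population. The BCD framework therefore covers every such model that always converges in the presence of stubborn agents. Several questions remain.

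1. Our construction gives no bound on the population size. How many agents are needed in Example 2 as $\delta\to0$?
2. The counterexamples in Theorem 3 use incomplete social graphs. We do not know the corresponding classification on the complete graph without stubborn agents.
3. Compact support is used in Lemmas 2 and 5. Some decay is necessary, since constant kernels give convergent linear dynamics. Does Theorem 1 extend to untruncated Gaussian kernels?

## Appendix I

We use the notation of Section IV-B. A formal power series in the variables $\chi_w$ is zero if and only if it vanishes whenever all but finitely many variables are set to zero. These series therefore form an integral domain, and we work in its field of fractions. We write $\wedge$ for the determinant of two vectors with two entries.

**Lemma 5.** *If the model is irreducible and the series $T$ in (6) vanishes at $\chi_q=0$, then the model is reversible.*

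*Proof.* Write $s\to s'$ when $J(s,s')\ne0$. Three facts follow from (4), density and irreducibility.

- Any site can be joined to any other by a directed path with inner vertices in $\mathcal S^\circ$.
- Every site has infinitely many in-neighbors and out-neighbors.
- For $s\ne s'$, infinitely many sites are out-neighbors of exactly one of them, and likewise for in-neighbors. Indeed, their neighbors of type $a_s$ fill two intervals with different centers, the first of which is nonempty.

*Step 1: $G(s,s')\ne0$ for $s\ne s'$.* Take a shortest path from $s$ to $s'$ with inner vertices in $\mathcal S^\circ$. Any other walk that visits the same inner vertices once each would contain a shortcut. So the coefficient of the product of their variables is the product of the entries of $J$ along the path, which is nonzero.

*Step 2: every $2\times2$ minor of $G$ is nonzero, even after a constant is added to $G(1,2)$.* We show that a vanishing minor forces a cut of rank at most one in $J$. Such cuts are also the obstruction in Loewy's theorem on principal minors [19].

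Adding the constant affects neither (5) nor Step 1. Fix columns $j\ne j'$, and put $\mathbf r(v)=(G(v,j),G(v,j'))$, which is nonzero by Step 1. Suppose that $\mathbf r(s)\wedge\mathbf r(s')=0$ for some $s\ne s'$. Define
$$\mathcal P=\{v\in\mathcal S:\mathbf r(v)\wedge\mathbf r(s)=0\},\qquad\mathcal Q=\mathcal S^\circ\setminus\mathcal P.$$

Let $v,v'\in\mathcal P$, and write $\mathbf r(v)=k\,\mathbf r(v')$. Differentiating $\mathbf r(v)\wedge\mathbf r(v')=0$ by means of (5) gives
$$\big(G(v,w)-kG(v',w)\big)\ \mathbf r(w)\wedge\mathbf r(v')=0.$$
Hence $G(v,w)=kG(v',w)$ for all $w\in\mathcal Q$. It follows that $G(v,w)G(v',w')=G(v,w')G(v',w)$ for $w,w'\in\mathcal Q$. Taking constant terms, we obtain
$$
v\to w,\ \ v'\to w'\quad\Longrightarrow\quad v\to w',\ \ v'\to w\qquad(v,v'\in\mathcal P,\ \ w,w'\in\mathcal Q).\tag{13}
$$
Since edges have bounded length, all edges from $\mathcal P$ to $\mathcal Q$ lie in a bounded region.

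The set $\mathcal Q$ is infinite. After possibly exchanging $j$ and $j'$, infinitely many $w$ satisfy $J(w,j)=0\ne J(w,j')$. Also, infinitely many $w'$ satisfy $J(w',j)\ne0$. For any such $w$ and $w'$, the series $\mathbf r(w)\wedge\mathbf r(w')$ has a nonzero constant term. So $\mathcal P$ misses one of these two families.

The set $\mathcal P$ is also infinite. Otherwise, $\mathcal Q$ would contain an out-neighbor of exactly one of $s,s'$, together with an out-neighbor of the other. This contradicts (13).

Suppose that each type has all but at most one of its sites from $\mathcal S^\circ$ in the same part. As both parts are infinite, irreducibility gives an edge $b\to b'$ from a type lying mostly in $\mathcal P$ to a type lying mostly in $\mathcal Q$. This produces edges from $\mathcal P$ to $\mathcal Q$ arbitrarily far out, which is impossible.

Hence some type $b$ has at least two sites from $\mathcal S^\circ$ in each part. Restrict attention to the sites of type $b$ in $\mathcal S^\circ$, and identify them with their positions. Adjacency now means distance less than $\epsilon=\epsilon_{bb}$, so (13) is symmetric in the two parts. All sites far enough to the right lie in one part. Call the other part $\mathcal U$, and let $y=\sup\mathcal U$.

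We choose $v<v'$ in $\mathcal U$ such that $v'>y-\epsilon$ and $v$ has a neighbor outside $\mathcal U$.

- If $\mathcal U$ has two points in $(y-\epsilon,y]$, take those. Then $v$ has a neighbor just to the right of $y$.
- Otherwise $y$ is the only such point. Take $v'=y$, put $y'=\sup(\mathcal U\setminus\{y\})$, and take $v\in\mathcal U\cap(y'-\epsilon,y']$. Then $v$ has a neighbor just to the right of $y'$.

Any site in $(\max\{y,v+\epsilon\},\,v'+\epsilon)$ lies outside $\mathcal U$ and is adjacent to $v'$ but not to $v$. This contradicts (13) and completes Step 2.

*Step 3: $A=B$.* Fix $v\in\mathcal S^\circ\setminus\{q\}$. Keep only the variables in a finite set $Z\subset\mathcal S^\circ$ containing $v$ and $q$. Put
$$D=\det\big(I-\operatorname{diag}(\chi)J(Z,Z)\big),\qquad P=D(A-B),\qquad Q=D(1-\kappa A).$$
The identity
$$
D\,G(s,s')=\det\begin{pmatrix}J(s,s')&-J(s,Z)\\ \operatorname{diag}(\chi)J(Z,s')&I-\operatorname{diag}(\chi)J(Z,Z)\end{pmatrix}
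$$
shows that $P$ and $Q$ are polynomials, affine in each variable. Therefore $D^2T=Q\,\partial_qP-P\,\partial_qQ$ does not depend on $\chi_q$. By hypothesis it vanishes, so $P/Q$ does not depend on $\chi_q$.

Define
$$\tilde G(s,s')=G(s,s')+\frac{\kappa\,G(s,2)G(1,s')}{1-\kappa A}.$$
Using $\partial_v\log D=-G(v,v)$ and (5), we find
$$\partial_v\log Q=-\tilde G(v,v),\qquad\partial_q\partial_v\log Q=-\tilde G(v,q)\tilde G(q,v).$$
If $\kappa=0$, then $\tilde G(v,q)\neq0$ by Step 1. If $\kappa>0$, then
$$(1-\kappa A)\,\tilde G(v,q)=-\kappa\det\begin{pmatrix}G(1,2)-1/\kappa&G(1,q)\\G(v,2)&G(v,q)\end{pmatrix},$$
which is nonzero by Step 2. The same holds for $\tilde G(q,v)$. Thus $\partial_q\partial_v\log Q\ne0$ for all sufficiently large $Z$.

Write $Q=(k_1\chi_v+k_2)\chi_q+(k_3\chi_v+k_4)$, where the $k_i$ depend on the other variables. The last conclusion says that $k_1k_4\ne k_2k_3$. So the two affine functions in this expression span all affine functions of $\chi_v$ over the field of rational functions of the other variables.

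Since $P/Q$ does not depend on $\chi_q$, its products with these two functions are the coefficients of $P$ as a polynomial in $\chi_q$. They are therefore affine in $\chi_v$. Hence both $P/Q$ and $\chi_vP/Q$ are affine in $\chi_v$, which forces $\partial_v(P/Q)=0$.

This holds for every $v$ and all sufficiently large $Z$. So the series $(A-B)/(1-\kappa A)$ equals its constant term, which is zero.

*Step 4: reversibility.* For $w\in\mathcal S^\circ$, put
$$\mathbf c(w)=(G(1,w),G(2,w)),\qquad\mathbf r(w)=(G(w,1),G(w,2)).$$
By (5), $\mathbf c(w)\wedge\mathbf r(w)=\partial_w(A-B)=0$. So $\mathbf c(w)=k(w)\mathbf r(w)$ for some $k(w)\ne0$. For $v\in\mathcal S^\circ\setminus\{w\}$, differentiating $\mathbf c(w)\wedge\mathbf r(w)=0$ with respect to $\chi_v$ gives
$$\big(k(v)G(v,w)-k(w)G(w,v)\big)\ \mathbf r(v)\wedge\mathbf r(w)=0.$$
By Step 2, $k(v)G(v,w)=k(w)G(w,v)$. Multiply these identities around a closed sequence of sites in $\mathcal S^\circ$, cancel the factors $k$, and take constant terms. The result is Kolmogorov's cycle condition
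$$\prod_iJ(w_i,w_{i+1})=\prod_iJ(w_{i+1},w_i).$$

The digraph on $\mathcal S^\circ$ is strongly connected, so this condition makes every edge bidirectional. It also shows that the product of the ratios $J(w_i,w_{i+1})/J(w_{i+1},w_i)$ along a path from a fixed base site to $w$ depends only on $w$. Call this product $\pi(w)$. Then $\pi(w)\neq0$ and
$$\pi(v)J(v,w)=\pi(w)J(w,v).$$

The sites of one type form a connected graph on which $J$ is symmetric, so $\pi(w)$ depends only on the type of $w$. For any two types $b,b'$, we thus have $\pi_bF'_{bb'}=\pi_{b'}F'_{b'b}$ on a dense set, and hence between consecutive breakpoints. The first observation of Section IV-B then gives $\pi_b\phi_{bb'}=\pi_{b'}\phi_{b'b}$.

Finally, $\pi=1$ at the base site, the kernels are nonnegative, and the model is irreducible. So all $\pi_b$ are positive, and (2) holds. ∎
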